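# Perfect estimation in panel data: the role of the noise spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted CUSUM estimates of a common change in $d$ panels of fixed length $n$, as $d\to\infty$. A weighting scheme is *perfect* if it locates every change at every noise level. Only one covariance-based scheme can have this property, and it is known to have it for MA(1) noise. We ask which stationary noises admit perfect estimation.

We prove that every noise with a nonincreasing spectral density does, for every $n$, including long memory noise. If the change location varies across panels, the estimate then falls on one of the true locations. In contrast, closeness to white noise is not enough. Over spectral densities between $1-\varepsilon$ and $1+\varepsilon$, the worst-case error of the best weighting scheme has the exact order $n\varepsilon\exp(-\pi^2/(4\varepsilon))$. We also determine the dependence that can be tolerated at a given break fraction. Its leading constant is continuous at every irrational fraction and discontinuous at every rational one.

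**Keywords:** Panel data, Change point estimation, CUSUM, Serial dependence, Spectral density, Lebesgue constants

## 1 Introduction

The subject of this paper is the estimation of a common change in the means of many short time series. The number $d$ of panels tends to infinity while their length $n$ stays fixed. In this framework the noise contributes a deterministic term to the limit of the CUSUM criterion, so the weights decide whether the estimate is consistent.

For uncorrelated noise, Bai (2010) and Bleakley and Vert (2011) showed that the least squares weights give consistency at every noise level. Bleakley and Vert (2011, Theorem 4) also treated change locations that vary across panels, for independent Gaussian noise. Under serial dependence, the fixed-$n$ results of Peštová and Pešta (2015) and of Horváth et al. (2015, Remarks 2.1 and 2.2) require the change to be large relative to the noise.

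The closest work is Torgovitski (2015), who introduced *perfect estimation* and the *exact weights*. He proved that no other weights can be perfect and gave a monotonicity criterion for the exact ones. He verified it for MA(1) noise and regarded it as mild. We are not aware of any later study of its scope.

We ask how the criterion depends on the spectrum of the noise, and obtain three answers.

- **Monotonicity suffices.** Every nonincreasing spectral density admits perfect estimation, however strong the dependence. The result extends to varying change locations, which Torgovitski (2015, Section 3.2) examined under dependence by simulation only.
- **Smallness does not suffice.** The largest uniform deviation from a flat spectrum that is always harmless is asymptotically $\pi^2/(4\log n)$. Beyond it, we determine the unavoidable error up to absolute constants.
- **The location matters arithmetically.** A change at a rational fraction of the sample tolerates strictly more dependence than changes at nearby irrational fractions. Only at the midpoint does the tolerance stay bounded away from zero.

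The last two results have a classical source. The Lebesgue constants of Fourier series grow like $(4/\pi^2)\log n$ (Fejér, 1910). From that theory we borrow the devices of testing a kernel against its sign and of applying Baire's theorem (cf. Zygmund, 1959).

### 1.1 Basic setup

For $n\ge3$ we observe
$$Y_{i,k}=\mu_k+\Delta_k\mathbf 1\{i>u_k\}+e_{i,k},\qquad i=1,\dots,n,\quad k=1,\dots,d,$$
with deterministic $\mu_k,\Delta_k\in\mathbb R$ and $u_k\in\{1,\dots,n-1\}$. The noise panels $e_{\bullet,k}$ are i.i.d., centered and weakly stationary, with autocovariances
$$\gamma(h)=\frac1\pi\int_0^\pi\cos(h\theta)f(\theta)\,d\theta .$$
The spectral density $f\ge0$ is integrable and $\gamma(0)>0$. White noise of unit variance has $f\equiv1$.

We assume that the limits
$$a_u=\lim_{d\to\infty}\frac1d\sum_{k\le d:\ u_k=u}\Delta_k^2$$
exist, are finite and are not all zero. A *common change* at $u$ is the case $u_k\equiv u$, and we call $a_u$ its size.

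### 1.2 Notation

For a position $y$ we always write $z=n-y$. We set
$$W(i)=\operatorname{Var}\Big(\sum_{j=1}^i(e_{j,1}-\bar e_{n,1})\Big),\qquad K(i,u)=\frac{\min(i,u)\,(n-\max(i,u))}{n},$$
where a bar denotes the mean over time. Then $W(0)=W(n)=0$, and $W(i)=W(n-i)>0$ for $0<i<n$.

For functions on $[0,\pi]$ we write $\langle f_1,f_2\rangle=\pi^{-1}\int_0^\pi f_1f_2$ and $\|f_1\|=\langle|f_1|,1\rangle$. The letter $C$ denotes absolute constants that may change from line to line.

The results are stated in Section 2 and illustrated in Section 3. Section 4 concludes, and Section 5 contains the proofs.

## 2 Perfect estimation under stationary noise

### 2.1 Weighting schemes and the critical function

Given positive weights $w(1),\dots,w(n-1)$, the weighted CUSUM estimate $\hat u$ is any maximizer of
$$T(i)=w^2(i)\sum_{k=1}^d\Big(\sum_{j=1}^i(Y_{j,k}-\bar Y_{n,k})\Big)^2 .$$
The weights may depend on $n$ and $f$, but not on the change. The law of large numbers, with Chebyshev's inequality for the cross term, gives
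$$\frac{T(i)}d\ \xrightarrow{P}\ w^2(i)\Big[W(i)+\sum_ua_uK^2(i,u)\Big].\tag{2.1}$$
Let $S$ be the set of maximizers of this *critical function*. Then $P(\hat u\in S)\to1$.

We call $w$ *perfect* if $S=\{u\}$ for every common change, whatever its location $u$ and size $a_u$. This is Assumption A1 of Torgovitski (2015), imposed for all changes. His Theorems 2.11 and 2.12 state that a perfect scheme must be proportional to
$$w^{\rm exact}(i)=W(i)^{-1/2},$$
and that $w^{\rm exact}$ is perfect if and only if
$$W(i)/i^2\ \text{ is strictly decreasing on }\{1,\dots,n-1\}.\tag{2.2}$$

All our results concern $S$. For a common change they therefore also hold under the cross-sectional dependence and common factors allowed in Theorem 2.9 of that paper. By its Proposition 2.4, they apply to the total variation denoising estimate whenever $T$ has a unique maximum.

### 2.2 Nonincreasing spectral densities

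We call $w^{\rm exact}$ *strongly perfect* if $S\subseteq\{u:a_u>0\}$ for every nonzero vector $(a_u)$ with nonnegative entries. The estimate then asymptotically never selects a date at which no panel changes. A strongly perfect scheme is perfect.

For a function $G$ on $\{0,\dots,n\}$ and $0<y<n$, define
$$\mathcal DG(y)=2(yz+1)G(y)-\Big(yz+\frac{z-y}2\Big)G(y-1)-\Big(yz-\frac{z-y}2\Big)G(y+1).$$

**Proposition 2.1.** *The exact weights are strongly perfect if and only if $\mathcal DW(y)>0$ for $y=1,\dots,n-1$.*

**Theorem 2.2.** *If $f$ is nonincreasing on $(0,\pi]$, then the exact weights are strongly perfect for every $n\ge3$.*

The density may have a pole at zero and may vanish on an interval. The estimation of monotone spectral densities is studied by Anevski and Soulier (2011).

### 2.3 Spectral densities close to white noise

For $0<\varepsilon<1$ let
$$\mathcal F_\varepsilon=\{f:\ 1-\varepsilon\le f\le1+\varepsilon\}.$$
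Up to scaling, these are the densities with $\sup f/\inf f\le(1+\varepsilon)/(1-\varepsilon)$.

**Theorem 2.3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge3$ and $0<\varepsilon<1$, and set*
$$b=n\,\varepsilon\,\exp\Big(-\frac{\pi^2}{4\varepsilon}\Big).$$

1. *For every $f\in\mathcal F_\varepsilon$ and every common change at $u$, the exact weights give $|v-u|\le C_0b$ for all $v\in S$.*
2. *There is an $f\in\mathcal F_\varepsilon$ such that, for every weighting scheme, some common change at some $u$ gives $|v-u|\ge\lfloor c_0b\rfloor$ for all $v\in S$.*

For fixed $\varepsilon$, however small, the unavoidable error is thus a positive fraction of a long sample. This holds although $f$ is known and the number of panels is unlimited. The exact weights attain the optimal order.

**Corollary 2.4.** *Let $\varepsilon_n$ be the supremum of those $\varepsilon$ for which every $f\in\mathcal F_\varepsilon$ admits a perfect scheme at length $n$. As $n\to\infty$,*
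$$\frac1{\varepsilon_n}=\frac4{\pi^2}\big(\log n-\log\log n\big)+O(1).$$

### 2.4 The influence of the change point location

We now use the exact weights and fix the location of a common change. Let $\varepsilon_n(u)$ be the supremum of those $\varepsilon\in(0,1)$ for which $S=\{u\}$ holds for all $f\in\mathcal F_\varepsilon$. It does not depend on the size of the change. For $0<t<1$ define
$$q_t(x)=(1-t)\sin(tx)-t\sin((1-t)x),$$
$$L_t(X)=\frac2\pi\int_0^X|q_t(x)|\,\frac{dx}x,\qquad M(t)=\lim_{X\to\infty}\frac1X\int_0^X|q_t(x)|\,dx .$$
The limit exists because $|q_t|$ is almost periodic.

**Theorem 2.5.** *Uniformly in $n$ and $u$,*
$$1/\varepsilon_n(u)=L_{u/n}(n)+O(1).$$
*In particular, $\inf_n\varepsilon_n(\lfloor n/2\rfloor)>0$. For every $\zeta\in(0,1)$ other than $1/2$ we have $M(\zeta)>0$ and*
$$\lim_{n\to\infty}\varepsilon_n(\lfloor\zeta n\rfloor)\,\log n=\frac{\pi}{2M(\zeta)} .$$

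We compare $M$ with the continuous function
$$\overline M(t)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}|(1-t)\sin\alpha-t\sin\beta|\,d\alpha\,d\beta .$$

**Theorem 2.6.** *We have $M(\zeta)=\overline M(\zeta)$ for irrational $\zeta$ and $M(\zeta)<\overline M(\zeta)$ for rational $\zeta$. The function $M$ is continuous exactly at the irrational points of $(0,1)$.*

So far the unfavourable density was allowed to depend on $n$. The next result concerns a single noise process.

**Corollary 2.7.** *Fix $\zeta\in(0,1)$. Consider the exact weights, a common change at $u=\lfloor\zeta n\rfloor$, and continuous, strictly positive densities $f$ on $[0,\pi]$.*

1. *If $\zeta=1/2$, or if $\sum_h|\gamma(h)|<\infty$, then $S=\{u\}$ for all sufficiently large $n$.*
2. *If $\zeta\ne1/2$, then the densities for which $u\notin S$ for infinitely many $n$ form a residual set in the uniform topology.*

## 3 Examples

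**Example 3.1 (Long memory and ARMA noise).** Theorem 2.2 covers fractionally integrated noise, for which $f(\theta)=(2\sin(\theta/2))^{-2\delta}$ with $0\le\delta<1/2$. It still applies after multiplying $f$ by finitely many factors $|1-\phi e^{\mathrm i\theta}|^{-2}$ with $0\le\phi<1$ and $|1+\psi e^{\mathrm i\theta}|^2$ with $\psi\ge0$.

**Example 3.2 (MA(1) noise).** The exact weights are strongly perfect for every MA(1) noise and every $n$. This supplies a proof for the varying location scenario simulated by Torgovitski (2015, Section 3.2), in the case of independent panels.

**Example 3.3 (AR(1) noise).** If $\gamma(1)<-\gamma(0)/2$, then no perfect scheme exists for large $n$. An MA(1) process never has such a correlation. For $\gamma(h)=\phi^{|h|}$ the bound is sharp: the exact weights are perfect for all $n$ if and only if $\phi\ge-1/2$. For $-1/2\le\phi<-1/3$ and large $n$ they are perfect but not strongly perfect.

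**Example 3.4 (Rational break fractions).** We have $q_{1/3}(3x)=\frac23\sin x\,(1-\cos x)$. Hence $M(1/3)=4/(3\pi)$ and $\varepsilon_n(\lfloor n/3\rfloor)\sim3\pi^2/(8\log n)$. At the midpoint, $M(1/2)=0$ whereas $\overline M(1/2)=4/\pi^2$.

## 4 Conclusion

Perfect estimation is governed by the shape of the spectrum. Arbitrarily strong dependence is harmless if the spectral density is nonincreasing. An oscillation of relative size of order $1/\log n$ can defeat every weighting scheme.

Our statements about large $n$ refer to the limit $d\to\infty$ taken first, and we have not optimized the absolute constants. The negative results are limitations of weighted CUSUM estimation and do not mean that the change is unidentifiable. For instance, the maximizer of $\sum_k(Y_{i+1,k}-Y_{i,k})^2$ is consistent for a common change under every stationary noise, although it uses only two observations per panel at each date.

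## 5 Proofs

Let $D(h)=\operatorname{Var}(e_{1,1}+\dots+e_{h,1})$, with $D(0)=0$. Write $\eta=1-\cos\theta$, so that $D(h)=\langle(1-\cos h\theta)/\eta,f\rangle$. The sums of the first $y$ and of the last $z$ errors have covariance $(D(n)-D(y)-D(z))/2$. Therefore
$$W(y)=\frac znD(y)+\frac ynD(z)-\frac{yz}{n^2}D(n).\tag{5.1}$$

**Proof of Proposition 2.1.** In $\mathcal DG(y)$ the coefficients of $G(y\pm1)$ are negative. Moreover, $\mathcal D$ annihilates the functions $i^2$ and $(n-i)^2$.

Put $Q(i)=\sum_ua_uK^2(i,u)$. For $u\ne y$, the restriction of $K^2(\cdot,u)$ to $\{y-1,y,y+1\}$ is a multiple of one of these two functions. Thus $a_y=0$ implies $\mathcal DQ(y)=0$.

For the exact weights, $S$ is the set of maximizers of $Q/W$. Let $\lambda>0$ be the maximum, and suppose that $y\in S$ and $a_y=0$. The function $\lambda W-Q$ is nonnegative on $\{0,\dots,n\}$ and vanishes at $y$. Hence $\lambda\,\mathcal DW(y)=\mathcal D(\lambda W-Q)(y)\le0$. This proves sufficiency.

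Conversely, let the weights be strongly perfect, so that (2.2) holds. Then $\mathcal DW(1)=2n(W(1)-W(2)/4)>0$, and the case $y=n-1$ is symmetric. For $2\le y\le n-2$, condition (2.2) and symmetry give
$$\frac{(y-1)^2}{(y+1)^2}<\frac{W(y-1)}{W(y+1)}<\frac{(z+1)^2}{(z-1)^2}.$$
We can therefore choose $a_{y-1},a_{y+1}>0$, and all other $a_u=0$, such that $Q=W$ at $y\pm1$. Since $S\subseteq\{y-1,y+1\}$, we have $Q(y)<W(y)$. Thus $\mathcal DW(y)=\mathcal D(W-Q)(y)>0$. ∎

**Proof of Theorem 2.2.** We show that $\mathcal DW(y)>0$. By symmetry we may assume $y\le z$.

Put $s(h)=(D(h+1)-D(h-1))/2$ and note that $D(h+1)-2D(h)+D(h-1)=2\gamma(h)$. Direct substitution shows that $\mathcal D$, evaluated at $y$, maps $i(n-i)$ to $n^2$ and maps $(n-i)D(i)$ to
$$nD(y)+nz\,s(y)-(2yz^2+z-y)\gamma(y).$$
With (5.1) and symmetry this yields
$$\mathcal DW(y)=D(y)+D(z)-D(n)+z\,s(y)+y\,s(z)-m_1\gamma(y)-m_2\gamma(z),\tag{5.2}$$
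where $m_1=(2yz^2+z-y)/n$ and $m_2=(2y^2z+y-z)/n$. Both coefficients are positive, and
$$m_1+m_2=2yz,\qquad m_2\le2y^2z/n .$$

Set $\alpha=y\theta$, $\beta=z\theta$, $A=1-\cos\alpha$ and $B=1-\cos\beta$. Since $s(h)=\langle\sin h\theta\,\sin\theta/\eta,f\rangle$, formula (5.2) reads $\mathcal DW(y)=\langle E/\eta,f\rangle$, where
$$E=AB+zP+R\sin\beta+\eta\,m_2(B-A),$$
$$P=\sin\alpha\sin\theta-2y\eta\cos\alpha,\qquad R=y\sin\theta-\sin\alpha\ \ge0 .$$

*Step 1: $E>0$ for $0<\theta<\pi/y$.* Convexity gives $\tan(\alpha/2)\ge y\tan(\theta/2)$, that is,
$$\sin\alpha\ge y(1+\cos\alpha)\tan(\theta/2).$$
We also have $\tan(\theta/2)=\eta/\sin\theta\ge\theta/2\ge(\sin\theta)/2$. Together these imply
$$P\ge\eta yA,\qquad R\le\tfrac12yA\sin\theta\le\eta yA/\theta .\tag{5.3}$$
If $\beta\le\pi$, then $B\ge A$. All terms of $E$ are then nonnegative and $zP>0$.

Now let $\beta>\pi$, and divide $E$ by $\eta yA/\theta$. We bound the four terms in turn.

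- The first becomes $B\theta/(\eta y)\ge2B/\pi$, because $\eta\le\theta^2/2$.
- The second is at least $\beta$, by (5.3).
- The third is at least $-|\sin\beta|\ge-\sqrt{2B}\ge-2B/\pi-\pi/4$, by (5.3).
- The fourth equals $(m_2\theta/y)(B/A-1)$. Here $B/A-1\ge-(1+\cos\beta)/2$ because $A\le2$, and $m_2\theta/(2y)\le\alpha\beta/(\alpha+\beta)\le\pi\beta/(\pi+\beta)$.

Consequently,
$$\frac{\theta E}{\eta yA}\ \ge\ \beta-\frac\pi4-\frac{\pi\beta}{\pi+\beta}(1+\cos\beta).$$
For $\pi<\beta\le3\pi/2$ the right side is at least $\beta/2-\pi/4>0$. For $\beta\ge3\pi/2$ it is at least
$$\beta\,\frac{\beta-\pi}{\beta+\pi}-\frac\pi4\ \ge\ \frac{3\pi}{10}-\frac\pi4>0 .$$

*Step 2: $\mathcal DW(y)>0$ for $f=\pi\mathbf 1_{[0,x]}$ and every $x\in(0,\pi]$.* For $x\le\pi/y$ this follows from Step 1. Let $x>\pi/y$, which forces $y\ge2$, and let $h\in\{y,z\}$. We use the values $\operatorname{Si}(\pi)=1.8519\ldots$ and $\operatorname{Si}(2\pi)=1.4181\ldots$ of the sine integral.

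Since $f\le\pi$, we have $D(n)\le\pi n$. Further,
$$\frac{D(h)}h\ge\int_0^{\pi/h}\frac{2(1-\cos h\theta)}{h\theta^2}\,d\theta=2\operatorname{Si}(\pi)-\frac4\pi>2.43 .$$
Next, $s(h)=\int_0^x\sin(h\theta)\cot(\theta/2)\,d\theta$. The contributions of successive half periods alternate in sign and decrease in size. Also, $\cot(\theta/2)-2/\theta$ is decreasing. These two facts give
$$s(h)\ge\int_0^{2\pi/h}\sin(h\theta)\cot(\theta/2)\,d\theta\ge2\operatorname{Si}(2\pi)>2.83 .$$
Finally, $\gamma(h)=\sin(hx)/h\le1/h$ and
$$\frac{m_1}y+\frac{m_2}z=\frac1n\Big(2y^2+2z^2+\frac{(z-y)^2}{yz}\Big)\le2n .$$
Inserting these bounds in (5.2), we obtain $\mathcal DW(y)\ge(2.43-\pi+2.83-2)\,n>0$.

*Step 3.* Write $f=\int_0^\infty\mathbf 1\{f>\lambda\}\,d\lambda$. For nonincreasing $f$ the level sets are intervals starting at zero. The kernel $E/\eta$ is bounded, so Fubini's theorem and Step 2 give $\mathcal DW(y)>0$. ∎

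We turn to Subsections 2.3 and 2.4, which need some preparation. For real $y\in(0,n)$ put
$$F_y(\theta)=\frac{1-\cos y\theta}{y\,\eta},\qquad \kappa_y=F_y+F_z-F_n,\qquad\tau(y)=\log\frac yz ,$$
where $F_n$ is given by the same formula. For integer $y$, formula (5.1) says that
$$W(y)=\frac{yz}n\,g(y),\qquad g(y)=\langle\kappa_y,f\rangle .$$
Here $\kappa_y\ge0$, because $W(y)\ge0$ for every $f$, and $\langle\kappa_y,1\rangle=1$. Thus $\inf f\le g\le\sup f$.

We have $K^2(i,u)=K(i,i)K(u,u)e^{-|\tau(i)-\tau(u)|}$. Hence, for a common change at $u$, maximizing $K^2(i,u)/W(i)$ is the same as minimizing
$$\Phi_u(i)=\log g(i)+|\tau(i)-\tau(u)| .$$
For integers $i\ne j$ define
$$\Lambda_{ij}=\frac{\kappa_j-\kappa_i}{\tau(j)-\tau(i)} .$$
Then $\langle\Lambda_{ij},1\rangle=0$, and $\langle\Lambda_{ij},f\rangle$ is a difference quotient of $g$ with respect to $\tau$. For $v\neq u$, the mean value theorem for the logarithm gives
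$$\Phi_u(v)\le\Phi_u(u)\ \Longrightarrow\ |\langle\Lambda_{uv},f\rangle|\ge\inf f\ \text{ and }\ |\tau(v)-\tau(u)|\le\log\frac{\sup f}{\inf f},\tag{5.4}$$
$$g(u)-g(v)>|\tau(v)-\tau(u)|\,\sup f\ \Longrightarrow\ \Phi_u(v)<\Phi_u(u).\tag{5.5}$$
We also note that $|\tau(v)-\tau(u)|\ge|\log(v/u)|$. The whole problem is symmetric under $u\mapsto n-u$, and $L_t=L_{1-t}$.

**Lemma 5.1.** *Let $u\le n/2$ and $1\le\ell\le u/2$ be integers, and put $t=u/n$. For distinct integers $i,j\in[u-\ell,u+\ell]$,*
$$\int_0^{1/\ell}\Big|\Lambda_{ij}(\theta)-\frac{2q_t(n\theta)}\theta\Big|\,d\theta\le C,\qquad\int_{1/|i-j|}^\pi|\Lambda_{ij}(\theta)|\,d\theta\le C .$$
*In particular, $\|\Lambda_{u,u\pm\ell}\|=L_t(n/\ell)+O(1)$ uniformly.*

**Proof.** Differentiation gives
$$\frac{\partial_y\kappa_y}{\tau'(y)}=\frac\theta\eta\,q_{y/n}(n\theta)-\frac znF_y+\frac ynF_z .$$
The function $\theta/\eta-2/\theta$ is bounded on $(0,\pi]$. Also $\|F_y\|\le C$ for all real $y>0$, because $\eta\ge2\theta^2/\pi^2$. Let $J$ be the interval between $i$ and $j$, and let $\omega=\tau'/|\tau(j)-\tau(i)|$, a probability density on $J$. Then
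$$\Lambda_{ij}(\theta)=\frac2\theta\int_Jq_{y/n}(n\theta)\,\omega(y)\,dy+r(\theta),\qquad\|r\|\le C .\tag{5.6}$$
From $q_{y/n}(n\theta)=(z/n)\sin y\theta-(y/n)\sin z\theta$ we obtain
$$|\partial_y\,q_{y/n}(n\theta)|\le2\theta .\tag{5.7}$$
The first term of (5.6) therefore differs from $2q_t(n\theta)/\theta$ by at most $4\ell$. This proves the first bound.

On $J$ we have $y,z\ge u/2$, so $|\omega'|\le2\omega/u$. The length of $J$ is $|i-j|\le u$. It follows that $\omega z/n$ and $\omega y/n$ have supremum and total variation at most $C/|i-j|$ on $J$. Integration by parts in $y$ bounds the first term of (5.6) by $C/(|i-j|\theta^2)$. This proves the second bound. ∎

**Lemma 5.2.** *For $0<t\le1/2$ and $tX\ge1$,*
$$\frac4{\pi^2}(1-3t)\log(tX)-C\ \le\ L_t(X)\ \le\ \frac4{\pi^2}\Big(1-\frac t{20}\Big)\log(tX)+C .$$

**Proof.** Put $\rho=(1-t)/t\ge1$, $Z=tX$ and
$$\tilde q(x)=q_t(x/t)=(1-t)\big(\sin x-\rho^{-1}\sin\rho x\big).$$
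Since $|\tilde q(x)|\le2x$, we have $L_t(X)=\frac2\pi\int_1^Z|\tilde q(x)|\,dx/x+O(1)$. The lower bound follows from $|\tilde q|\ge(1-t)|\sin x|-t$, from $\int_1^Z|\sin x|\,dx/x=\frac2\pi\log Z+O(1)$ and from $1+\pi/2<3$.

For the upper bound, first let $t\le1/7$. On $[j\pi,(j+1)\pi]$,
$$|\sin x-\rho^{-1}\sin\rho x|\le|\sin x|-(-1)^j\rho^{-1}\sin\rho x+2(\rho^{-1}-|\sin x|)_+ .$$
The integrals of the three terms are at most $2$, $2/\rho^2$ and $\pi/\rho^2$. For the last one we used $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Hence
$$\int_{j\pi}^{(j+1)\pi}|\tilde q|\le2\Big(1-t+\frac{3t^2}{1-t}\Big)\le2\Big(1-\frac t2\Big).$$
Dividing by $j\pi$ and summing over $1\le j\le Z/\pi$ proves the claim in this case.

Now let $1/7\le t\le1/2$. We have
$$\tilde q^2=(1-t)^2\sin^2x+t^2\sin^2\rho x-t(1-t)\big[\cos((\rho-1)x)-\cos((\rho+1)x)\big].$$
The integral $\int_1^Z\cos(\lambda x)\,dx/x$ is bounded below uniformly in $\lambda\ge0$, and bounded in absolute value uniformly in $\lambda\ge1$. Since $(1-t)^2+t^2\le37/49$, it follows that $\int_1^Z\tilde q^2\,dx/x\le\frac{37}{98}\log Z+C$. The Cauchy–Schwarz inequality gives
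$$\int_1^Z|\tilde q|\,\frac{dx}x\le\sqrt{37/98}\,\log Z+C .$$
It remains to note that $\sqrt{37/98}<0.615<\frac2\pi\cdot\frac{39}{40}\le\frac2\pi(1-t/20)$. ∎

**Proof of Theorem 2.3.** *Part 1.* For $\varepsilon>1/5$ the claim is trivial if $C_0$ is large. Let $\varepsilon\le1/5$, $u\le n/2$ and $t=u/n$. Take $v\in S$ with $\ell=|v-u|\ge1$.

By (5.4), $|\log(v/u)|\le\log(3/2)$, so $\ell\le u/2$. Also by (5.4), $\varepsilon\|\Lambda_{uv}\|\ge1-\varepsilon$. Lemmas 5.1 and 5.2 now give
$$\frac1\varepsilon\le\frac4{\pi^2}\Big(1-\frac t{20}\Big)\log\frac{nt}\ell+C .$$
Since $(1-t/20)^{-1}\ge1+t/20$, we conclude that
$$\ell\le C\,n\,t\,e^{-\pi^2t/(80\varepsilon)}\,e^{-\pi^2/(4\varepsilon)}\le C_0\,b .$$

*Part 2.* The constant $c_0\le1/48$ will be fixed below. We may assume $c_0b\ge1$. Set
$$\ell=2\lfloor c_0b\rfloor,\qquad u_0=\lfloor\varepsilon n/6\rfloor,\qquad t=u_0/n,\qquad I=\{u_0-\ell,\dots,u_0+\ell\}.$$
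Then $u_0\ge\varepsilon n/12$ and $u_0/\ell\ge e^{\pi^2/(4\varepsilon)}/(24c_0)\ge2$. Define
$$f(\theta)=1+\varepsilon\,\operatorname{sgn}\big(q_t(n\theta)\big)\,\mathbf 1\{\theta\le1/\ell\}.$$
We have $1-3t\ge1-\varepsilon/2\ge1/2$. For all distinct $i,j\in I$, Lemmas 5.1 and 5.2 therefore give
$$\frac{\langle\Lambda_{ij},f\rangle}\varepsilon\ \ge\ L_t(n/\ell)-C\ \ge\ \frac1\varepsilon+\frac2{\pi^2}\log\frac1{24c_0}-C .$$
Fix $c_0$ so small that the right side exceeds $1/\varepsilon+1$. Since $g\le1+\varepsilon$, we obtain
$$\log g(j)-\log g(i)>\tau(j)-\tau(i)\qquad\text{for }i<j\text{ in }I .$$
Thus $\Phi_u$ is strictly increasing on $I$, *whatever the change point $u$*.

Let $w$ be any weighting scheme, and let $G$ be the set of maximizers of $w^2W$. For a sufficiently small size $a_u$, (2.1) gives $S\subseteq G$. On $G$ the critical function is proportional to $1+a_uK^2(i,u)/W(i)$. So $S$ consists of the minimizers of $\Phi_u$ over $G$.

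It follows that $S\cap I$ can contain only the smallest element $i_0$ of $G\cap I$, if there is one. This element does not depend on $u$. Both points $u_0\pm\ell/2$ have distance more than $\ell/2$ from the complement of $I$, and at least one has distance at least $\ell/2$ from $i_0$. We take that point as $u$. ∎

**Proof of Corollary 2.4.** By Theorem 2.3, the exact weights are perfect throughout $\mathcal F_\varepsilon$ if $C_0b<1$. If $c_0b\ge1$, some $f\in\mathcal F_\varepsilon$ admits no perfect scheme. As $b$ is continuous and increasing in $\varepsilon$, its value at $\varepsilon_n$ lies in $[1/C_0,1/c_0]$ for large $n$. Hence
$$\frac{\pi^2}{4\varepsilon_n}+\log\frac1{\varepsilon_n}=\log n+O(1).$$
This forces $\log(1/\varepsilon_n)=\log\log n+O(1)$, and the claim follows. ∎

**Proof of Theorem 2.5.** Let $u\le n/2$ and $H=\max_{v\ne u}\|\Lambda_{uv}\|$. If $\varepsilon H<1-\varepsilon$, then (5.4) gives $S=\{u\}$ for all $f\in\mathcal F_\varepsilon$. If $\varepsilon H>1+\varepsilon$, take a maximizing $v$ and $f=1+\varepsilon\operatorname{sgn}(\kappa_u-\kappa_v)$. Then (5.5) gives $u\notin S$. Therefore
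$$|1/\varepsilon_n(u)-H|\le1 .$$

For $|v-u|>u/2$ we have $\|\Lambda_{uv}\|\le2/\log(3/2)$. For the other $v$ we apply Lemma 5.1. Since $L_t$ is nondecreasing, $H=L_{u/n}(n)+O(1)$. For $u=1$ both $H$ and $L_{1/n}(n)$ are bounded, so this also holds. The first assertion is proved.

By (5.7), replacing $\lfloor\zeta n\rfloor/n$ by $\zeta$ changes $L_{\cdot}(n)$ by $O(1)$. For $\zeta=1/2$ we have $q_\zeta\equiv0$. Otherwise $q_\zeta$ has positive mean square and $|q_\zeta|\le1$, so $M(\zeta)>0$. Integration by parts then gives $L_\zeta(n)\sim\frac2\pi M(\zeta)\log n$. ∎

**Proof of Theorem 2.6.** Let $x$ be uniform on $[0,X]$. As $X\to\infty$, the pair $(tx,(1-t)x)$ modulo $2\pi$ converges in law. The Fourier coefficient of the limit at $(k,l)\in\mathbb Z^2$ is $1$ if $kt+l(1-t)=0$, and $0$ otherwise. For irrational $t$ the limit is thus uniform, and $M(t)=\overline M(t)$.

A given $(k,l)\ne0$ satisfies this equation for at most one $t$. Hence the limit laws converge to the uniform law as $t\to\zeta$ with $t\ne\zeta$, and so $M(t)\to\overline M(\zeta)$. It only remains to prove the strict inequality at rational $\zeta$.

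This is clear for $\zeta=1/2$. By symmetry, let $\zeta=p/(p+r)$ with coprime integers $0<p<r$. Put
$$N(\varphi)=\frac1{2\pi}\int_0^{2\pi}|r\sin(p\theta+\varphi)-p\sin(r\theta)|\,d\theta .$$
This function is continuous, with $N(0)=(p+r)M(\zeta)$ and mean $\widehat N(0)=(p+r)\overline M(\zeta)$. Its Fourier coefficients vanish except at multiples of $r$, where
$$\widehat N(mr)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}|r\sin\alpha-p\sin\beta|\,e^{-\mathrm imr\alpha+\mathrm imp\beta}\,d\alpha\,d\beta .$$
We insert $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}\,ds$ and use Bessel's integral for $J_k$. For $m\ge1$, with $\mu=mp$ and $\nu=mr$, this gives
$$\widehat N(\pm mr)=-\frac{1+(-1)^{\mu+\nu}}\pi\int_0^\infty J_\mu(ps)J_\nu(rs)\,\frac{ds}{s^2}.\tag{5.8}$$
The Weber–Schafheitlin formula (Watson, 1944, §13.4) applies because $0<p<r$ and $\mu+\nu>1$. It evaluates the last integral as
$$\frac{r\,\Gamma(\frac{\mu+\nu-1}2)}{4\,\Gamma(\mu+1)\,\Gamma(\frac{\nu-\mu+3}2)}\ U(p/r),\qquad U(x)=x^\mu\,{}_2F_1\Big(\frac{\mu+\nu-1}2,\frac{\mu-\nu-1}2;\mu+1;x^2\Big).$$

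We claim that $U(p/r)>0$. With $\vartheta=x\,d/dx$, the recursion for the coefficients of the series shows that
$$(1-x^2)\,\vartheta^2U+2x^2\,\vartheta U=\big(\mu^2-(\nu^2-1)x^2\big)U .$$
The factor on the right is positive for $0<x\le p/r=\mu/\nu$. Both $U$ and $\vartheta U$ are positive for small $x>0$. At a first zero of $\vartheta U$ in $(0,p/r]$ we would have $U>0$ and $\vartheta^2U\le0$, contradicting the equation. So $U$ increases on this interval, and the claim follows.

By (5.8), all Fourier coefficients of $N$ with nonzero index are nonpositive, and $\widehat N(2r)<0$. Fejér's theorem at $\varphi=0$ now gives $N(0)<\widehat N(0)$. ∎

**Proof of Corollary 2.7.** For integers $h,y\ge1$ we have $\langle F_y,\cos h\theta\rangle=(1-h/y)_+$. The derivative of $(1-h/y)_++(1-h/z)_+$ with respect to $\tau$ is at most $\min(1,h/\min(y,z))$ in absolute value. Consequently, if $u/n$ and $v/n$ lie in $[\delta,1-\delta]$, then
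$$|\langle\Lambda_{uv},\cos h\theta\rangle|\le\min\big(1,h/(\delta n)\big).\tag{5.9}$$

*Part 1.* By (5.4), any $v\in S\setminus\{u\}$ lies in such a range, with $\delta$ depending only on $f$ and $\zeta$, and satisfies $|\langle\Lambda_{uv},f\rangle|\ge\min f$. So it suffices to show that $\langle\Lambda_{uv},f\rangle\to0$ uniformly over this range.

For summable autocovariances this follows from (5.9) by dominated convergence. For $\zeta=1/2$, the norms $\|\Lambda_{uv}\|$ are uniformly bounded by the proof of Theorem 2.5. We then approximate $f$ uniformly by cosine polynomials and apply (5.9).

*Part 2.* Put $\lambda_n(f)=\langle\Lambda_{u,u+1},f\rangle$ on $C[0,\pi]$, for large $n$. The norms of these functionals tend to infinity, by Lemma 5.1 and the proof of Theorem 2.5.

For $j\in\mathbb N$, consider the closed set $\{f:\inf_n\lambda_n(f)\ge-j\}$. If it had an interior point, it would contain a ball of some radius $\rho>0$ around a cosine polynomial $f_0$. This would give $\rho\|\Lambda_{u,u+1}\|\le j+\lambda_n(f_0)$, which is bounded by (5.9), a contradiction.

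By Baire's theorem, $\liminf_n\lambda_n(f)=-\infty$ on a residual set. For strictly positive $f$ in this set, (5.5) with $v=u+1$ shows that $u\notin S$ for infinitely many $n$. ∎

**Proof of Example 3.2.** Step 1 in the proof of Theorem 2.2 shows that $\mathcal DW(1)=\mathcal DW(n-1)>0$ for every $f$. Let $\gamma(0)=1+\phi^2$ and $\gamma(1)=\phi$. Then $D(h)=h(1+\phi)^2-2\phi$ for $h\ge1$. For $2\le y\le n-2$, formula (5.2) gives $\mathcal DW(y)=n(1+\phi)^2-2\phi>0$. ∎

**Proof of Example 3.3.** As $n\to\infty$, the variance of $\bar e_{n,1}$ tends to zero. Hence $W(1)\to\gamma(0)$ and $W(2)\to2\gamma(0)+2\gamma(1)$. If $\gamma(1)<-\gamma(0)/2$, then (2.2) fails at the pair $n-2,\,n-1$ for large $n$.

Now let $\gamma(h)=\phi^{|h|}$. The case $\phi\ge0$ is covered by Theorem 2.2. For $-1/2\le\phi<0$, the variance $D(h)$ is a fixed positive multiple of $\chi h+\delta_h$, where
$$\chi=\frac{1-\phi^2}{2|\phi|}\ge\frac34,\qquad\delta_h=1-\phi^h\in\Big[\frac34,\frac32\Big]\quad(h\ge1).$$
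By (5.1), for $z\ge2$ the difference $W(y)/y^2-W(y+1)/(y+1)^2$ is a positive multiple of
$$y(\chi+\delta_z-\delta_{z-1})+z(\chi+\delta_y-\delta_{y+1})+\frac zy\,\delta_y+\Big(\frac n{y+1}\,\delta_{y+1}+\delta_z-\delta_n\Big).$$
The first two terms are nonnegative because $|\delta_{h+1}-\delta_h|\le3/4$ for $h\ge1$. The third is positive, and the last is at least $3/4+3/4-3/2=0$. Thus (2.2) holds.

Finally, (5.2) gives $\mathcal DW(2)/n\to s(2)-4\gamma(2)=(1-\phi)(1+3\phi)$. This is negative for $\phi<-1/3$, and Proposition 2.1 completes the proof. ∎
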